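# Free-energy barriers at every temperature in the easy phase of Gaussian mixture clustering with many clusters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study Monte Carlo methods for clustering $m=\alpha n$ points drawn from a mixture of $r$ Gaussians in dimension $n\to\infty$, with $r$ large but fixed. Spectral methods beat chance once the signal-to-noise ratio $\rho$ exceeds $\rho_c=r/\sqrt\alpha$. We show that local Markov chains on partitions are governed by the much larger scale $\rho_*=r^{3/2}/\sqrt{\alpha\log r}$. For $\rho_c\le\rho\le c\rho_*$, an extensive free-energy barrier surrounds the chance-level partitions at every temperature, including zero. This holds for $k$-means and for the Bayes posterior when cluster sizes are kept within 5% of their mean, and for a pairwise form of $k$-means with no size constraint. The barrier traps for an exponential time any local chain started in equilibrium with the noise, as well as simulated tempering with ideal weights started from uniformly random labels. Conversely, for $\rho\ge C\rho_*$, the Gibbs sampler of the pairwise objective at a suitable temperature reaches $\sqrt r$ times the chance accuracy in polynomial time from every start.

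---

Lesieur, De Bacco, Banks, Krzakala, Moore and Zdeborová [1] predicted the phase diagram of high-dimensional Gaussian mixture clustering. With many clusters, recovery becomes possible at $\rho_{\rm IT}\approx2\sqrt{r\log r/\alpha}$. It becomes easy at $\rho_c=r/\sqrt\alpha$, where both approximate message passing (AMP) and principal component analysis (PCA) start to work.

They also asked how the methods in common use compare with these limits, and answered the question for PCA. Many other common methods work directly on partitions. Local search for $k$-means, Gibbs sampling and tempering all move a few points at a time. Is the easy phase easy for them, at least at the best temperature?

We prove that over a wide part of the easy phase the uninformative state is metastable at every temperature. For the pairwise objective we also find, up to an absolute constant, where this ends. The new scale satisfies

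$$\rho_*\,\rho_{\rm IT}\asymp\rho_c^2 .$$

The gap between Monte Carlo and PCA, in this sense, is as wide as the hard phase itself.

The difficulty is at low temperature, where the noise forms a spin glass whose free energy we cannot compute. Our main tool bounds the response of this glass without computing it. However cold the glass is, each point responds to an external field at most as strongly as it would at an inverse temperature of order $\sqrt{\alpha\log r/r}$.

## I. Model and setting

The centers $\mu_1,\dots,\mu_r$ are independent $\mathcal N(0,\frac\rho nI_n)$ vectors, and the classes $t_1,\dots,t_m$ are independent and uniform in $[r]$. The columns of the data matrix $X$ are

$$x_j=\mu_{t_j}+U_j,\qquad U_j\sim\mathcal N(0,I_n)\ \text{independently}.$$

We let $m,n\to\infty$ with $m/n\to\alpha$, keeping $r,\rho,\alpha$ fixed. The symbols $o(\cdot)$, $O(\cdot)$ and "w.h.p." refer to this limit. The letter $C$ denotes absolute constants, and $r$ is always at least some $r_0(\alpha)$. We write $|\cdot|$ for the Euclidean or Frobenius norm, $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Put

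$$N=\frac mr,\quad \tau^2=\frac r\alpha,\quad \Lambda=\tau\sqrt{\log r},\quad \beta_*=\frac{\Lambda}{\tau^2},\quad \rho_*=\frac r{\beta_*}=\frac{r^{3/2}}{\sqrt{\alpha\log r}} .$$

A labeling $\sigma\in[r]^m$ has clusters $\mathcal C_k$, sizes $N_k=s_kN$ and sums $S_k=\sum_{j\in\mathcal C_k}x_j$. Let $N_{kc}$ count the points of class $c$ in $\mathcal C_k$. Define

$${\rm acc}(\sigma)=\max_{\varpi}\frac1m\sum_kN_{k\varpi(k)},\qquad D_{kc}=\frac{N_{kc}-N_k/r}{N},\qquad d(\sigma)=r\|D\|_\infty ,$$

where $\varpi$ ranges over permutations. Chance accuracy is $1/r$, and ${\rm acc}\le(1+d)/r$.

**Objectives.** We consider measures $\pi_\beta=e^{\beta H}/Z_\beta$ with

$$H(\sigma)=\sum_k\frac{a_k}{2N}|S_k|^2+\Phi ,\tag{1}$$

where $a_k\in[0.9,1.1]$ and $\Phi$ are deterministic functions of the cluster sizes. We treat two cases.

- *Constrained objectives.* The function $H$ is any objective (1), and the state space is $\mathcal B=\{\sigma:\max_k|s_k-1|\le0.05\}$. The choice $a_k=N/N_k$, $\Phi=0$ is $k$-means, whose cost is $\sum_j|x_j|^2-2H$. The Bayes posterior conditioned on $\mathcal B$ is also of this form, with $\beta=\rho N/(n+\rho N)$ and $a_k=(n+\rho N)/(n+\rho N_k)$.
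- *The pairwise objective.* The state space is all of $[r]^m$, with $a_k=1$ and $\Phi=-\frac\rho{4N}\sum_kN_k^2$. Up to a constant,
$$H(\sigma)=\sum_{i<j}J_{ij}\mathbf 1_{\sigma_i=\sigma_j},\qquad J_{ij}=\frac{x_i\cdot x_j-\rho/2}{N},\quad J_{ii}=0 .$$
On partitions into equal parts it agrees with $k$-means up to a constant.

**The noise-only measure.** Let $\Pi$ be the projection on the span of the differences $\mu_c-\mu_{c'}$. Define $H^0$, $Z^0_\beta$ and $\pi^0_\beta$ by replacing each $x_j$ with $(I-\Pi)x_j$. The measure $\pi^0_\beta$ is independent of the classes. It describes a chain that has equilibrated with the noise and learned nothing about the signal. Note that $H\ge H^0$.

For a set $A$ of labelings, $Z_\beta(A)$ and $Z^0_\beta(A)$ denote the sums restricted to $A$.

## II. Relation to previous works

Miolane [2] proved the replica formula behind [1], and Banks et al. [3] established the order of $\rho_{\rm IT}$. The top singular vectors of $X$ are informative above $\rho_c$ [4]. Low-degree lower bounds give evidence for the hard phase [5].

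Early work on block models suggested that Gibbs sampling and belief propagation have the same threshold [6]. Later physics work argued that glassy states make sampling worse [7], [8]. The closest prediction is due to Angelini and Ricci-Tersenghi [9]. For planted coloring, they argue that simulated annealing succeeds only if the uninformative state loses its stability before the glass transition. Our results are a rigorous counterpart of that scenario. The saturation of the equilibrium susceptibility in a glass phase is also an old idea in physics [10].

Rigorous free-energy wells are known for tensor PCA [11], sparse PCA [12], planted submatrices [13] and planted cliques [14]. Bhamidi et al. [15] prove an overlap gap for modularity in block models. Lederman et al. [16] compare the algorithms of Lloyd and Hartigan for two Gaussians. On the positive side, Liu et al. [17] introduced locally stationary distributions and proved weak recovery by Glauber dynamics with two communities. To our knowledge, neither of the two bounds below was known.

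We borrow the entropy argument of [17] and Talagrand's positivity principle [18]. The Gaussian rotation in Section V is related to Panchenko's stability property [19].

## III. Summary of Main Results

For $\delta\in(0,1]$ define the *well* $\mathcal W=\{\sigma\in\mathcal B:d\le\delta\}$ and its *core* $\mathcal W^\circ=\{\sigma\in\mathcal B:d\le\delta/2\}$. For the pairwise objective the core also requires $\max_k|s_k-1|\le0.04$.

There are absolute constants $c_1,C_1>0$ for which the following hold whenever $r\ge r_0(\alpha)$.

**Theorem 1 (a barrier at every temperature).** *Let $\rho_c\le\rho\le c_1\rho_*$, and let $H$ be a constrained objective or the pairwise objective. For every $\delta\in(0,1]$ there is $\kappa>0$ such that w.h.p., simultaneously for all $\beta\ge0$,*

$$Z_\beta(\mathcal W\setminus\mathcal W^\circ)\le e^{-\kappa(1+\beta)m}Z^0_\beta,\qquad \pi^0_\beta(\mathcal W^\circ)\ge1-e^{-\kappa(1+\beta)m}.\tag{2}$$

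*In particular, $\pi_\beta(\mathcal W\setminus\mathcal W^\circ)\le2e^{-\kappa(1+\beta)m}\pi_\beta(\mathcal W^\circ)$.*

Call a move *local* if it changes at most $\delta m/(100r^2)$ labels. This allows a constant fraction of the points to move at once.

**Corollary 2.** *In the setting of Theorem 1, w.h.p. no local move improves the maximizer of $H$ on $\mathcal W$. Moreover, each of the following chains w.h.p. keeps ${\rm acc}\le(1+\delta)/r$ for $e^{\kappa m/2}$ steps, provided its label moves are local.*

1. *Any chain that preserves $\pi_\beta$, for any $\beta\ge0$, started from $\pi^0_\beta$ or from $\pi_\beta(\cdot\,|\mathcal W)$.*
2. *Parallel tempering with polynomially many temperatures, started from $\prod_\ell\pi_{\beta_\ell}(\cdot\,|\mathcal W)$.*
3. *Simulated tempering with polynomially many temperatures and stationary weights $e^{\beta_\ell H}/Z_{\beta_\ell}$ or $e^{\beta_\ell H}/Z^0_{\beta_\ell}$, started at $\beta=0$ from a uniformly random state.*

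**Theorem 3 (the scale is attained).** *Let $\rho\ge C_1\rho_*$ and $\beta=16r/\rho$. W.h.p. over the data, from every initial labeling, the Gibbs sampler of the pairwise objective reaches ${\rm acc}\ge r^{-1/2}$ after at most $\sqrt r\,m^4$ single-point updates in expectation.*

For the Gibbs sampler of the pairwise objective, the easy phase of [1] thus contains two regimes.

- **METASTABLE**, $\rho_c\le\rho\le c_1\rho_*$: at every temperature, a start independent of the classes stays at chance level for an exponential time.
- **UNSTABLE**, $\rho\ge C_1\rho_*$: at a suitable temperature, every start leaves chance level in polynomial time.

Here is a heuristic for the scale. At high temperature, the signal multiplies a small excess of a class in a cluster by $\beta\rho/r$. Cooling increases this gain until $\beta\approx\beta_*$, where the noise freezes the points. The largest available gain is then about $\rho/\rho_*$.

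## IV. The Gibbs Sampler and the Noise

> **Algorithm 1 (Gibbs sampler for the pairwise objective).** Repeat the following. Pick $i\in[m]$ uniformly, compute $h_{ik}=\sum_jJ_{ij}\mathbf 1_{\sigma_j=k}$, and redraw $\sigma_i$ from the law $p_i$ with $p_{ik}\propto e^{\beta h_{ik}}$.

We condition throughout on the centers, whose Gram matrix is $\rho I+o(1)$. Split $U_j$ into its component $\zeta_j$ in the span of the centers and its orthogonal component $w_j\in\mathbb R^{n-r}$. Let $W$ have columns $w_j$, and put $\ell(s)=s\log(er/s)$.

**Lemma 4.** *W.h.p. the following hold.*

*(a) $\|X\|=O(\sqrt m)$. Uniformly in $i,j$, we have $J_{ij}=o(1)$, and both $|x_j|^2$ and $|w_j|^2$ equal $n+o(m)$.*

*(b) $\|W_A^\top W_A-nI\|\le CN\Lambda$ for every set $A$ of at most $3N$ columns.*

*(c) For $0<s\le r$ and all $\phi,\phi'\in[0,1]^m$ with coordinate sums at most $sN$,*

$$\frac{|\phi^\top(W^\top W-nI)\phi'|}{N^2}\le Cs\big(\tau\sqrt{\ell(s)}+\ell(s)\big)+o(1),\qquad \Big|\frac1N\sum_j\phi_j\zeta_j\Big|^2\le Cs\,\ell(s)+o(1).$$

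*These two bounds are at most $C\Lambda(1+s^2)$ and $C(1+s^2)\log r$ respectively.*

The proof is in the Appendix.

## V. Response of the Noise Glass

In this section we fix $\beta\in(0,\infty)$, cluster sizes allowed in $\mathcal B$, and the weights $a_k$. Sums run over labelings with these sizes. Put

$$z_k(\sigma)=\frac{a_k}N\sum_{j\in\mathcal C_k}w_j,\qquad H_w(\sigma)=\sum_k\frac{a_k}{2N}\Big|\sum_{j\in\mathcal C_k}w_j\Big|^2 .$$

Then $\nabla_{w_j}H_w=z_{\sigma_j}$.

### A. Two perturbations

The first perturbation prevents two samples from differing by an exchange of cluster names. It uses the following result.

**Positivity principle** [18, Theorem 1]. *On the unit sphere of $\mathbb R^m$ let $g(e)=A\sum_{p\ge1}2^{-p}u_pg_p(e)$. Here the $u_p$ are independent and uniform on $[0,1]$, and the $g_p$ are independent centered Gaussian processes with covariance $(e\cdot e')^p$. For every $\varepsilon>0$ there is an amplitude $A$ such that, for every $m$ and every probability measure $\nu$ on the sphere, the measure $\nu_g\propto e^g\nu$ satisfies $\mathbb E\,\nu_g^{\otimes2}(e\cdot e'\le-\varepsilon)\le\varepsilon$.*

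Let $\varepsilon=\varepsilon_m\to0$ slowly enough that $A\le\log m$. For each pair $k<l$ take an independent copy $g_{kl}$, and evaluate it at $e_{kl}(\sigma)=(\mathbf 1_{\mathcal C_k}-\mathbf 1_{\mathcal C_l})/\sqrt{N_k+N_l}$.

For the second perturbation, take independent standard Gaussian vectors $y_k\in\mathbb R^{n-r}$. Put $v=m^{3/4}$ and $Y_k(\sigma)=y_k\cdot z_k/\sqrt v$.

Given an **arbitrary** deterministic function $G(\sigma)$, let $\langle\cdot\rangle$ be the Gibbs average with weight

$$\exp\Big(\beta\Big[G+H_w+v\sum_k\theta_kY_k\Big]+\sum_{k<l}g_{kl}(e_{kl})\Big).\tag{3}$$

Here $\theta_k\in[1,2]$, and $\theta_k=1$ unless stated otherwise. Primes refer to a second, independent sample.

The quantity $\max_{k,\sigma}|z_k|\le C\|W\|/\sqrt N$ has bounded moments. Hence events of probability $o(1)$ contribute $o(1)$ to the averages below.

Given $W$ and the uniform coefficients, both perturbations are centered Gaussian processes. By Jensen's inequality they change $\mathbb E\log Z$ by $O(v)=o(m)$. The terms $g_{kl}$ alone change $\log Z$ by $O(\log^2m)$ in $L^1$.

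### B. The response of a single point

**Lemma 5.** *Let $\pi_{jk}=\langle\mathbf 1_{\sigma_j=k}\rangle$. There is an absolute constant $K_0$ such that*

$$\beta\,\mathbb E\big[\pi_{jk}(1-\pi_{jk})\big]\le K_0\beta_*\Big(\mathbb E\pi_{jk}+\frac1r\Big)+o(1),$$

*uniformly in $G$, $j$, $k$, the sizes and the weights.*

The trivial bound is $\beta\,\mathbb E\pi_{jk}$. The lemma replaces $\beta$ by a multiple of $\beta_*$.

*Proof.* Let $z_k^j$ be $z_k$ with the term $w_j$ omitted, and put

$$\mathcal E_{jk}=\mathbb E\big\langle\mathbf 1_{\sigma_j=k}\,w_j\cdot z_k^j\big\rangle .$$

*Step 1: the energy $\mathcal E_{jk}$ bounds the response.* Integrate by parts in $w_j$. The gradient of the square bracket in (3) is $z_{\sigma_j}$ plus a vector of size $O(\sqrt{vn}/N)=o(1)$. Also $|z_k-z_k^j|=O(m^{-1/2})$ in every $L^p$. Therefore

$$\mathcal E_{jk}=\beta\,\mathbb E\big\langle\mathbf 1_{\sigma_j=k}\;z_k\cdot(z_k-z'_{\sigma'_j})\big\rangle+o(1).$$

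By symmetry between the two samples, the part with $\sigma'_j=k$ equals $\frac\beta2\mathbb E\langle\mathbf 1_{\sigma_j=\sigma_j'=k}|z_k-z_k'|^2\rangle$. This is nonnegative.

For the part with $\sigma'_j=l\ne k$, put $M_{kl}=|\mathcal C_k\cap\mathcal C_l'|$. Apply the positivity principle to the perturbation of this pair, conditionally on everything else. Outside an event of probability $o(1)$,

$$M_{kk}+M_{ll}-M_{kl}-M_{lk}\ge-o(m).$$

Since $M_{kk}\le N_k-M_{kl}$ and $M_{ll}\le N_l-M_{kl}$, this gives $M_{kl}\le(N_k+N_l)/3+o(m)\le0.71N$. By Lemma 4(b), and because $\Lambda/\tau^2$ is small,

$$z_k\cdot(z_k-z_l')\ge0.9\,\tau^2(0.9\cdot0.95-1.1\cdot0.71)-C\Lambda\ge\tau^2/20 .$$

So, for all $\theta\in[1,2]^r$,

$$\frac{\tau^2}{20}\,\beta\,\mathbb E[\pi_{jk}(1-\pi_{jk})]\le\mathcal E_{jk}+o(1).\tag{4}$$

*Step 2: the response of a whole cluster.* By Lemma 4,

$$\sum_{j\in\mathcal C_k}w_j\cdot z^j_k=\frac{a_k}N\Big(\Big|\sum_{j\in\mathcal C_k}w_j\Big|^2-\sum_{j\in\mathcal C_k}|w_j|^2\Big)\le CN\Lambda .$$

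Summing (4) over $j$ gives $\beta\tau^2\,\mathbb E\langle|\mathcal C_k\setminus\mathcal C_k'|\rangle\le CN\Lambda$. Lemma 4(b) also gives $|z_k-z_k'|^2\le3\tau^2|\mathcal C_k\setminus\mathcal C_k'|/N$. Integrating by parts in $y_k$, we obtain

$$\mathbb E\langle Y_k\rangle=\frac{\theta_k\beta}2\,\mathbb E\langle|z_k-z_k'|^2\rangle\le C_2\Lambda\tag{5}$$

for all $\theta\in[1,2]^r$, with $C_2$ absolute.

We turn (5) into a tail bound. Let $f(\theta_k)=\beta^{-1}\log Z$, with the other coordinates of $\theta$ equal to 1. By (5), $\mathbb E[f(2)-f(1)]\le vC_2\Lambda$.

Without the terms $g_{kl}$, the Gaussian Poincaré inequality bounds the variance of $f$ by $O(m)$. With them, we therefore have $\mathbb E|f-\mathbb Ef|=O(\sqrt m)$.

At $\theta_k=1$ we have $\langle e^{\beta vY_k}\rangle=e^{\beta(f(2)-f(1))}$. Use $x_+\le(\beta v)^{-1}\log(1+e^{\beta vx})$ and Jensen's inequality to get

$$\mathbb E\langle(Y_k-C_2\Lambda)_+\rangle\le\frac{\log2}{\beta v}+\frac{\mathbb E\,(f(2)-f(1)-vC_2\Lambda)_+}v=o(1).\tag{6}$$

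*Step 3: no single point has a large energy.* Put $\omega=(\sqrt v\,w_j-y_k)/\sqrt{1+v}$. This standard Gaussian vector is independent of $w_j+\sqrt v\,y_k$, and

$$w_j=\sqrt{1+1/v}\;\omega+y_k/\sqrt v .$$

By (6), the second term contributes at most $C_2\Lambda\,\mathbb E\pi_{jk}+o(1)$ to $\mathcal E_{jk}$.

For the first term, condition the Gibbs measure on $\sigma_j=k$. Apart from terms that do not depend on $\sigma$, the pair $(w_j,y_k)$ then enters (3) only through $(w_j+\sqrt v\,y_k)\cdot z^j_k$. So the conditional mean $\bar z$ of $z_k^j$ is independent of $\omega$.

It follows that $\omega\cdot\bar z=|\bar z|\,\xi$, where $\xi$ is standard Gaussian. Also $|\bar z|\le2\tau$ w.h.p. Hence

$$\mathbb E[\pi_{jk}\,\omega\cdot\bar z]\le2\tau\Big(\sqrt{2\log r}\;\mathbb E\pi_{jk}+\mathbb E\big(\xi-\sqrt{2\log r}\big)_+\Big)+o(1)\le3\Lambda\Big(\mathbb E\pi_{jk}+\frac1r\Big)+o(1).$$

Thus $\mathcal E_{jk}\le C\Lambda(\mathbb E\pi_{jk}+1/r)+o(1)$. Combining this with (4) proves the lemma. ∎

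## VI. Analysis for Mixture of Gaussians

### A. The cost of leaving the uninformative state

Put $\Xi_k=\frac1N\sum_{j\in\mathcal C_k}\Pi U_j$. The pair $(D,\Xi)$ has fixed dimension and w.h.p. lies in a bounded set.

Let $\bar\mu$ be the average of the centers. Then $\Pi\bar\mu=o(1)$ and $\Pi S_k/N=\sum_cD_{kc}\mu_c+s_k\Pi\bar\mu+\Xi_k$. Therefore

$$0\le H-H^0\le N\big(1.1\,\rho|D|^2+1.1\,|\Xi|^2+o(1)\big).\tag{7}$$

The vector $(I-\Pi)x_j$ consists of $w_j$ and one more coordinate. We condition on these extra coordinates, which are independent of $W$, of the classes and of the $\Pi U_j$. Then $H^0$ is $H_w$ plus a deterministic function. A subscript $\mathbf N$ will denote restriction to the size vector $\mathbf N=(N_k)_k$.

**Proposition 6.** *Let $K=9K_0$. Fix $\beta_0>0$ and a bounded set of pairs $(B,B')$ with $\|B\|_\infty\le1/(K\beta_*)$. W.h.p., uniformly over this set, over $\beta\ge\beta_0$ and over sizes allowed in $\mathcal B$,*

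$$\frac1{\beta N}\log\sum_\sigma\pi^0_{\beta,\mathbf N}(\sigma)\,e^{\beta N(B\cdot D+B'\cdot\,\Xi)}\le\frac K{\rho_*}|B|^2+K\beta_*|B'|^2+o(1).$$

*Proof.* Fix $\beta$ and $\mathbf N$. Consider the system (3) with $G+H_w=H^0+N(B\cdot D+B'\cdot\Xi)$, and let $F(B,B')=(\beta N)^{-1}\mathbb E\log Z$. The expectation now includes the classes and the $\Pi U_j$. Lemma 5 applies conditionally on them.

*The Gaussian field.* Integration by parts in the $\Pi U_j$ gives

$$\frac d{du}F(B,uB')=\frac{u\beta}{2N}\sum_j\mathbb E\big\langle|B'_{\sigma_j}-B'_{\sigma'_j}|^2\big\rangle\le\frac{2u}N\sum_{j,k}|B_k'|^2\,\beta\,\mathbb E[\pi_{jk}(1-\pi_{jk})].$$

Since $\sum_j(\mathbb E\pi_{jk}+1/r)\le2.05N$, Lemma 5 yields $F(B,B')\le F(B,0)+K\beta_*|B'|^2+o(1)$.

*The class field.* Up to a constant, $NB\cdot D=\sum_jB_{\sigma_jt_j}$. Put $p^c_{jk}=\mathbb E[\pi_{jk}\mid t_j=c]$.

Interpolate the field on point $j$ linearly from column $c'$ of $B$ to column $c$. By Lemma 5, along this path $p=\mathbb E\pi_{jk}$ satisfies

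$$|p'|\le4\|B\|_\infty\,\beta\,\mathbb E[\pi_{jk}(1-\pi_{jk})]\le4K_0\beta_*\|B\|_\infty(p+1/r)+o(1).$$

The coefficient $4K_0\beta_*\|B\|_\infty$ is at most 1, so Grönwall's inequality gives

$$|p^c_{jk}-p^{c'}_{jk}|\le8K_0\beta_*\|B\|_\infty\big(p^{c'}_{jk}+1/r\big)+o(1).$$

Consequently

$$\Big|\frac{\partial F(B,0)}{\partial B_{kc}}\Big|=\Big|\frac1{Nr^2}\sum_{j,c'}\big(p^c_{jk}-p^{c'}_{jk}\big)\Big|\le\frac{17K_0}{\rho_*}\|B\|_\infty+o(1).$$

Let $[B]_u$ be $B$ with its entries clipped to $[-u,u]$. Integrating along the path $u\mapsto[B]_u$ gives

$$F(B,0)-F(0,0)\le\frac{17K_0}{\rho_*}\sum_{k,c}\int_0^{|B_{kc}|}u\,du+o(1)\le\frac K{\rho_*}|B|^2+o(1).$$

*Concentration.* Remove the perturbations, at cost $o(1)$. On the convex set $\|W\|\le2(\sqrt m+\sqrt n)$, the normalized free energy is $O(m^{-1/2})$-Lipschitz in the Gaussian variables. Changing one class changes it by $O(1/m)$. It therefore concentrates with exponential tails, and a union bound covers the polynomially many size vectors.

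*Uniformity.* The normalized free energy is $O(1)$-Lipschitz in $(B,B')$. It is also $(r\log r)$-Lipschitz in $1/\beta$, because its derivative in $1/\beta$ is the entropy divided by $N$. A finite grid in $(1/\beta,B,B')$ completes the proof. ∎

### B. Proof of Theorem 1

Take $c_1=1/(10K)$. We first show that for every $\epsilon>0$ there is $\kappa>0$ such that w.h.p., for all $\beta\ge0$ and all sizes allowed in $\mathcal B$,

$$Z^0_{\beta,\mathbf N}(d>\delta/2)+Z_{\beta,\mathbf N}(\delta/2<d\le\delta)\le e^{-\kappa(1+\beta)m}Z^0_{\beta,\mathbf N},\tag{8}$$

$$Z_{\beta,\mathbf N}(d\le\delta)\le e^{\epsilon(1+\beta)m}Z^0_{\beta,\mathbf N}.\tag{9}$$

*Small $\beta$.* At $\beta=0$, Hoeffding's inequality for the classes and Markov's inequality give (8), and (9) is trivial. At fixed sizes, $H-\Phi$ and $H^0-\Phi$ are $O(m)$. So both bounds persist for $\beta\le\beta_0$, for some small $\beta_0>0$.

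*Large $\beta$.* Let $\beta\ge\beta_0$. Cover the range of $(D,\Xi)$ by finitely many cells of diameter $\eta$. For the cell at $(D,\Xi)$, apply Proposition 6 with

$$B=\frac{\rho_*}{2K}[D]_{2/r},\qquad B'=\frac{\Xi}{2K\beta_*}.$$

Markov's inequality gives

$$\frac1{\beta N}\log\pi^0_{\beta,\mathbf N}(\text{cell})\le-\frac{\rho_*}{4K}\big|[D]_{2/r}\big|^2-\frac{|\Xi|^2}{4K\beta_*}+O(\eta)+o(1).$$

When $d\le1$ the clipping does nothing. Moreover $1.1\rho\le\rho_*/(8K)$, and $1.1\le1/(4K\beta_*)$ for large $r$. By (7), passing from $H^0$ to $H$ therefore leaves the exponent at most

$$-\frac{\rho_*}{8K}|D|^2+O(\eta)+o(1).$$

If $d>\delta/2$, then $|[D]_{2/r}|\ge\delta/(2r)$. Choosing $\eta$ small proves (8) and (9).

For a constrained objective, summing (8) over the sizes gives (2).

*Sizes under the pairwise objective.* Suppose $|s_k-1|>0.04$ for some $k$. Let $k$ and $l$ now denote the largest and smallest clusters, so that $\Delta=s_k-s_l>0.04$ and $s_k\le1+\Delta$. Move any $h=\lfloor\Delta N/2\rfloor$ points from $k$ to $l$.

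This raises $\Phi$ by $(1+o(1))\rho N\Delta^2/8$. The extra coordinate has mean at most $\sqrt{\rho/r}+o(1)$ in absolute value. By Lemma 4(c), the rest of $H^0$ therefore changes by at most

$$CN(\Lambda+\rho/r)(1+s_k^2)\le CN(\Lambda+\rho/r)\Delta^2 .$$

Since $\rho\ge\rho_c=\Lambda\sqrt{r/\log r}$, the move raises $H^0$ by at least $\rho N\Delta^2/16$.

Each labeling has $\binom{N_k}h$ images, and each image has $\binom{N_l+h}h$ preimages. The ratio of these numbers is at least $(1+h/m)^h$. Hence $Z^0_{\beta,\mathbf N}\le e^{-\kappa'(1+\beta)m}Z^0_\beta$ for some $\kappa'>0$ and all $\beta\ge0$. Together with (8), and with (9) for $\epsilon=\kappa'/2$, this gives (2).

The last claim of the theorem follows from $Z_\beta(\mathcal W^\circ)\ge Z^0_\beta(\mathcal W^\circ)\ge Z^0_\beta/2$. ∎

*Proof of Corollary 2.* A local move from $\mathcal W^\circ$ stays in $\mathcal W$. So a chain must visit the shell $\mathcal S=\mathcal W\setminus\mathcal W^\circ$ before it leaves the well. Letting $\beta\to\infty$ in Theorem 1 gives $\max_{\mathcal S}H\le\max_{\mathcal W^\circ}H-\kappa m$, which proves the first claim.

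Since $H\ge H^0$, the start $\pi^0_\beta$ is dominated by the invariant measure $e^{\beta H}/Z_\beta^0$. This domination persists in time. By (2), the chain starts in the core w.h.p., and at each step it is in $\mathcal S$ with probability at most $e^{-\kappa m}$. The same argument applies to $\pi_\beta(\cdot\,|\mathcal W)$.

In case 2, kill the chain when a replica leaves $\mathcal W$. Its law then stays dominated by the initial product measure. In case 3, the start is dominated by the stated weights, and these give $\mathcal S$ mass at most $e^{-\kappa m}$ at each temperature. A union bound over steps and temperatures finishes each case. ∎

### C. Proof of Theorem 3

We show that a nearly stationary law must freeze most points, since otherwise the signal destabilizes it. The noise is too weak to freeze them at this temperature, so the labeling must be correlated with the classes.

We work with typical data, as in Lemma 4. Put $u_j=\mu_{t_j}+\zeta_j$, $\bar u(\phi)=\frac1N\sum_j\phi_ju_j$ and $s(\phi)=\frac1N\sum_j\phi_j$. For $\phi,\phi'\in[-1,1]^m$,

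$$\frac{\phi^\top J\phi'}N=\bar u(\phi)\cdot\bar u(\phi')-\frac\rho2s(\phi)s(\phi')+\frac{\phi^\top(W^\top W-nI)\phi'}{N^2}+o(1).\tag{10}$$

*Step 1: local stationarity, following [17].* Let $T_i$ be the update of point $i$, and let $\nu_t$ be the law at time $t$ from any fixed start. The chain rule and convexity give

$${\rm KL}(\nu_t\|\pi_\beta)-{\rm KL}(\nu_{t+1}\|\pi_\beta)\ge\frac1m\sum_i{\rm KL}(\nu_t\|\nu_tT_i).$$

The initial divergence is $O(m)$. Let $\mathsf E$ denote the expectation at a uniformly random time $t<m^4$. By Pinsker's inequality,

$$\frac1m\sum_i\big|\mathsf E(f_i-T_if_i)\big|=O(m^{-1/2})\quad\text{whenever }|f_i|\le2m.\tag{11}$$

*Step 2: most points are frozen.* Put $\Gamma(p)={\rm diag}(p)-pp^\top$ and $\Gamma_i=\Gamma(p_i)$. We claim that

$$\chi:=\mathsf E\,\frac1m\sum_i{\rm tr}\,\Gamma_i\le\frac13.\tag{12}$$

Let $\mathcal G_c$ be the set of points of class $c$, and let $e_1,\dots,e_r$ be the standard basis. Put $\Psi_c=\sum_{j\in\mathcal G_c}(e_{\sigma_j}-p_j)$ and $f_i=(e_{\sigma_i}-p_i)\cdot\Psi_{t_i}$. Then $\sum_if_i=\sum_c|\Psi_c|^2\ge0$.

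We compute $T_if_i$. For $j\ne i$, let $\tilde p$ be the law $p_j$ computed without point $i$, and put $\vartheta=e^{\beta J_{ij}}-1$. When $\sigma_i=l$,

$$p_j=\tilde p+\frac{\vartheta}{1+\vartheta\tilde p_l}\,\Gamma(\tilde p)e_l .$$

Also $p_{il}(e_l-p_i)=\Gamma_ie_l$, and these vectors sum to zero over $l$.

All matrices $\Gamma(p)$ have the same sign pattern. The entries of $\Gamma(\tilde p)$ and $\Gamma_j$ agree up to factors $e^{\pm2\beta|J_{ij}|}$. Therefore

$$T_if_i\le{\rm tr}\,\Gamma_i-\sum_{j\in\mathcal G_{t_i}}\big(\beta J_{ij}-C\beta^2J_{ij}^2\big)\,{\rm tr}(\Gamma_i\Gamma_j).\tag{13}$$

Fix a class $c$, and let $A_{kl}=\frac1N\sum_{i\in\mathcal G_c}|\Gamma_i(k,l)|$. The entries of $A$ are at most 1 and sum to at most 3.

*The linear term.* Take $\phi_i=|\Gamma_i(k,l)|\mathbf 1_{i\in\mathcal G_c}$ and $a=A_{kl}$. Since $\ell(a)\le\tau^2$, equation (10) and Lemma 4(c) give

$$\frac{\phi^\top J\phi}N\ge\Big(\frac78-\frac12\Big)\rho a^2-Ca\tau\sqrt{\ell(a)}-o(1)\ge\frac5{16}\rho a^2-\frac{C\tau^2}\rho\ell(a)-o(1).$$

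By concavity, $\sum_{k,l}\ell(A_{kl})\le C\log r$. Summing over $k,l$ and using $\rho\ge\rho_*$,

$$\frac\beta N\sum_{i,j\in\mathcal G_c}J_{ij}\,{\rm tr}(\Gamma_i\Gamma_j)\ge\frac5{16}\beta\rho|A|^2-\frac{C\log^2r}r-o(1).$$

*The quadratic term.* Split the pairs according to whether $N^2J_{ij}^2\le n\sqrt r$. The variables $NJ_{ij}/\sqrt n$ are asymptotically standard Gaussian with bounded moments. Given the classes, they are independent for disjoint pairs. Chebyshev's inequality and $0\le{\rm tr}(\Gamma_i\Gamma_j)\le1$ show that w.h.p., for all $\sigma$,

$$\frac1N\sum_{i,j\in\mathcal G_c}J_{ij}^2\,{\rm tr}(\Gamma_i\Gamma_j)\le\tau^2\sqrt r\,|A|^2+C\tau^2e^{-\sqrt r/4}+o(1).$$

For large $r$ we have $C\beta\tau^2\sqrt r\le\rho/16$, and $\beta^2\tau^2\le C\log r$.

Average (13) over $i$ and apply (11). The negative term that remains for each class is $\frac14\beta\rho|A|^2=4r|A|^2\ge4({\rm tr}A)^2$. Jensen's inequality gives

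$$0\le\chi-4\chi^2+\frac{C\log^2r}r+o(1),$$

which implies (12).

*Step 3: cluster sizes.* Put $P_{kc}=N_{kc}/N$, with rows $P_k$, and

$$q=\mathsf E\,\frac1r\sum_k|P_k|^2\le1+o(1),\qquad b=\mathsf E\,\frac1r\sum_k(s_k-1)^2 .$$

Write ${\rm Ent}$ for Shannon entropy. The law $p_i$ maximizes $\beta\,p\cdot h_i+{\rm Ent}(p)$. So, for every probability vector $Q$,

$${\rm Ent}(Q)-{\rm Ent}(p_i)\le\beta\,(p_i-Q)\cdot h_i .\tag{14}$$

After averaging, (11) lets us replace $p_i\cdot h_i$ by $h_{i\sigma_i}$. Taking $Q$ uniform gives

$$0\le\frac1m\,\mathsf E\Big[\sum_k\mathbf 1_{\mathcal C_k}^\top J\mathbf 1_{\mathcal C_k}-\frac1r\mathbf 1^\top J\mathbf 1\Big]+o(1)\le2\rho q-\frac\rho2b+C\Lambda(1+b)+o(1).$$

The second inequality uses (10), Lemma 4(c) and

$$|\bar u(\mathbf 1_{\mathcal C_k})|\le\sqrt\rho\,|P_k|+C\sqrt{(1+s_k^2)\log r}.\tag{15}$$

Since $\Lambda/\rho\le(\log r)/r$, we obtain

$$b\le5q+\frac{C\log r}r\le6.\tag{16}$$

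*Step 4: freezing requires signal.* Apply (14) with $Q=Q_{t_i}$, where $Q_c(k)=N_{kc}/|\mathcal G_c|$. We have ${\rm Ent}(Q)\ge-\log|Q|^2$. Fano's inequality gives ${\rm Ent}(p_i)\le\log2+({\rm tr}\,\Gamma_i)\log r$. By Jensen's inequality and (12), the averaged left side of (14) is at least

$$\log(1/q)-\log2-\tfrac13\log r-o(1).$$

The averaged right side is

$$\frac\beta m\,\mathsf E\sum_k(\mathbf 1_{\mathcal C_k}-\phi_k)^\top J\mathbf 1_{\mathcal C_k}+o(1),\qquad\text{where }\phi_k(i)=Q_{t_i}(k).$$

The vector $\mathbf 1_{\mathcal C_k}-\phi_k$ sums to zero on every class. So the size penalty vanishes in (10), and $\bar u(\mathbf 1_{\mathcal C_k}-\phi_k)$ involves only the $\zeta_j$. Lemma 4(c), (15), (16) and the Cauchy–Schwarz inequality now give

$$\log(1/q)\le\log2+\tfrac13\log r+C\beta\Lambda+C\beta\sqrt{\rho q\log r}+o(1).$$

We have $\beta\Lambda\le16(\log r)/C_1$. Choose $C_1$ so that $C\beta\Lambda\le\frac1{12}\log r$.

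Suppose that $q\le60/\sqrt r$. Then the square-root term is at most $C\alpha^{1/4}(\log r)^{3/4}$, while the left side is at least $\frac12\log r-\log60$. This is impossible for large $r$. Hence $q>60/\sqrt r$, and (16) gives $b\le6q$.

*Step 5: from $q$ to accuracy.* If $s_k>15$, then $|P_k|^2\le(1+o(1))s_k\le(s_k-1)^2/12$. Such clusters contribute at most $b/12\le q/2$ to $q$.

The matrix with entries $P_{kc}\mathbf 1_{s_k\le15}/15$ is doubly substochastic. By Birkhoff's theorem, its inner product with $P$ is at most $r\cdot{\rm acc}$. Therefore

$$\mathsf E\,{\rm acc}\ge q/30\ge2/\sqrt r .$$

So from every start, the chain reaches ${\rm acc}\ge r^{-1/2}$ within $m^4$ steps with probability at least $r^{-1/2}$. The Markov property gives the stated bound on the expected time. ∎

## VII. Conclusion

With many clusters, the uninformative state remains metastable at every temperature up to a factor of order $\sqrt{r/\log r}$ above the spectral threshold. For the pairwise objective this order is exact.

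Several questions are left open.

- We do not identify the sharp constant, or the smallest $r$ for which a gap appears.
- Corollary 2 covers uniformly random starts only for simulated tempering. It does not cover a quench or simulated annealing from such a start, since these runs can stay far from equilibrium.
- Theorem 3 concerns only the pairwise objective, and guarantees accuracy $r^{-1/2}$ rather than nearly perfect recovery.

## Appendix: Proof of Lemma 4

Part (a) follows from standard Gaussian tail bounds.

For a set $A$ of $h$ columns, put $L_h=h\log(em/h)$, so that $L_h\ge\max(h,\log m)$. Standard bounds for Gaussian singular values and for $\chi^2$ variables give

$$\|W_A^\top W_A-nI\|\le C\big(\sqrt{nL_h}+L_h\big),\qquad\Big|\sum_{j\in A}\zeta_j\Big|^2\le ChL_h ,$$

except with probability $4e^{-3L_h}$, once $m$ is large. There are at most $e^{L_h}$ such sets, and $\sum_he^{-2L_h}\le1/m$. So w.h.p. both bounds hold for all $A$. Since $n/N\to\tau^2$ and $\log r\le\Lambda$, part (b) follows.

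The vectors in (c) are convex combinations of indicators of sets of size at most $\lceil sN\rceil$. Apply the first bound to the union of two such sets, and the second bound to one set. This proves the displayed estimates. The last statement follows from $s\,\ell(s)\le C(1+s^2)\log r$. ∎
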